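# A Short Proof of the Asymptotic Normality of Kernel Distribution Estimators under Association

Claude

*Autonomous unpublished manuscript*

**Key Words:** association; kernel estimator; empirical process; asymptotic normality; Stein's method.

## Abstract

Azevedo and Oliveira proved that the empirical process built from the kernel estimator of a $p$-dimensional marginal of a stationary associated sequence has asymptotically Gaussian finite dimensional distributions. We give a short proof that starts from the definition of association. A first moment bound removes the kernel, and one elementary covariance inequality then yields a differential equation for the characteristic function. The proof uses no block decomposition, no coupling and no earlier central limit theorem, and it needs fewer assumptions.

## 1. Introduction and Assumptions

Gaussian limits under association are usually obtained by the method of Newman (1980): the sum is cut into blocks, which are compared with independent copies. For smooth estimators of a one-dimensional distribution function, asymptotic normality was studied by Roussas (1995). The two-dimensional case was treated by Azevedo and Oliveira (2000) and, without smoothing, by Henriques and Oliveira (2003). Our subject is the result in dimension $p$, Theorem 13 of the paper by Azevedo and Oliveira that we cite as [AO]; see also Azevedo and Oliveira (2011). Its proof, the only one known to us, expands the bias and the covariances in powers of the bandwidth and then applies the block method to a triangular array. It calls on inequalities of Lebowitz, Roussas, Jacob and Oliveira, and Utev, and on Lindeberg's theorem, and it ends with an iterated limit. We replace all this by three short lemmas, proved in full, and one Taylor expansion of the exponential. The only results on weak convergence that we use are those of Lévy, Cramér–Wold and Slutsky.

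**Definition 1 (Esary et al. (1967))** *A sequence $\{X_n\}_{n\in\mathbb N}$ is associated if, for each $n$, any two square integrable, coordinatewise nondecreasing functions of $(X_1,\dots,X_n)$ have nonnegative covariance.*

Fix $p\ge1$ and put $N=n-p$ and $\mathbf X_{j,p}=(X_{j+1},\dots,X_{j+p})$. Let $\mathbf F_p$ and $\mathbf F_{p,j}$ be the distribution functions of $\mathbf X_{1,p}$ and $(\mathbf X_{1,p},\mathbf X_{j,p})$. For a distribution function $\mathbf U$ on $\mathbb R^p$ and bandwidths $h_n>0$, the estimator and its empirical process are

$$\widehat F_{n,p}(\mathbf x)=\frac1N\sum_{j=1}^N\mathbf U\Big(\frac{\mathbf x-\mathbf X_{j,p}}{h_n}\Big),\qquad \widetilde\alpha_n(\mathbf x)=\sqrt N\big(\widehat F_{n,p}(\mathbf x)-\mathbf F_p(\mathbf x)\big).$$

Inequalities and minima of vectors are taken coordinatewise, $\|\mathbf z\|=\sum_l|z_l|$, and $I_j(\mathbf x)$ is the indicator of $\{\mathbf X_{j,p}\le\mathbf x\}$.

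We first compare $\widetilde\alpha_n$ with the unsmoothed process, a familiar idea for independent samples (see Yukich (1992)). One could then quote the vector form of Newman's theorem, due to Burton et al. (1986), but that would only move the block argument into a reference. We use instead the differential equation method of Stein (1972) and Tikhomirov (1980), with the decomposition of Bolthausen (1982). The closest argument is that of Poinas et al. (2019) for associated point processes. They control the distant summands by association, but handle a quadratic term through Bolthausen's fourth moment estimate, which uses mixing coefficients. Here one inequality controls both terms, so that estimate is not needed. Goldstein and Wiroonsri (2018) treat squared summands in a similar way, in a version of Stein's method that is applied to block sums. Fang and Li (2026), in the wider setting of demimartingales, use overlapping blocks and the ergodic theorem.

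The assumptions are labelled to match [AO], with a prime marking a weakened condition.

**Assumptions**

$(A_1)$ The sequence $\{X_n\}_{n\in\mathbb N}$ is associated and strictly stationary, and $X_1$ has a density bounded by $M$;

$(A_4')$ $\int\|\mathbf z\|\,d\mathbf U(\mathbf z)<\infty$;

$(A_5)$ $nh_n^2\longrightarrow0$;

$(A_6')$ $\mathbb EX_1^2<\infty$ and $\sum_{n\ge1}\mathrm{Cov}^{1/3}(X_1,X_n)<\infty$.

**Remark 2** *The hypotheses of Theorem 13 in [AO] imply these. There, $(A_4)$ requires $\mathbf U$ to have a centered density with finite second moments, and $(A_6)$ requires $\sum_{n\ge1} n\,\mathrm{Cov}^{1/3}(X_1,X_n)<\infty$. The remaining conditions $(A_2)$, $(A_3)$ and $(A_7)$, on derivatives of $\mathbf F_p$, $\mathbf F_{p,j}$ and $\mathbf U^2$, are not needed.*

## 2. Removal of the Kernel

In this section we show that, under $(A_5)$, the smoothing errors are small enough to be added in absolute value. The dependence between the variables therefore plays no part.

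**Lemma 3** *Assume $(A_1)$. For every distribution function $\mathbf K$ on $\mathbb R^p$, $h>0$ and $\mathbf x\in\mathbb R^p$,*

$$\mathbb E\Big|\mathbf K\Big(\frac{\mathbf x-\mathbf X_{j,p}}h\Big)-I_j(\mathbf x)\Big|\le Mh\int\|\mathbf z\|\,d\mathbf K(\mathbf z).$$

**Proof:** If $I_j(\mathbf x)\ne I_j(\mathbf y)$, then some $X_{j+l}$ lies between $x_l$ and $y_l$. Hence $\mathbb E|I_j(\mathbf y)-I_j(\mathbf x)|\le M\|\mathbf y-\mathbf x\|$. Now use Fubini's theorem and the identity

$$\mathbf K\Big(\frac{\mathbf x-\mathbf X_{j,p}}h\Big)=\int I_j(\mathbf x-h\mathbf z)\,d\mathbf K(\mathbf z).\qquad\blacksquare\tag{1}$$

Taking $\mathbf K=\mathbf U$ and summing over $j$, we obtain from $(A_4')$ and $(A_5)$ that

$$\mathbb E\Big|\widetilde\alpha_n(\mathbf x)-\frac1{\sqrt N}\sum_{j=1}^N\big(I_j(\mathbf x)-\mathbf F_p(\mathbf x)\big)\Big|=O(\sqrt n\,h_n)\longrightarrow0.\tag{2}$$

## 3. Control of the Covariances

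Association is used through a domination relation due to Newman. We regard random variables as Borel functions of $(X_1,\dots,X_n)$. For complex $f$ and real $f^*$, write $f\ll f^*$ if

$$|f(\mathbf v)-f(\mathbf u)|\le f^*(\mathbf v)-f^*(\mathbf u)\qquad\text{whenever }\mathbf u\le\mathbf v.$$

Then $f^*$ is nondecreasing, and adding a nondecreasing function to $f^*$ preserves the relation. If $f\ll f^*$ and $g\ll g^*$, the triangle inequality and the bound $|e^{ia}-e^{ib}|\le|a-b|$ give

$$af+bg\ll|a|f^*+|b|g^*,\qquad fg\ll f^*+g^*\ \text{ if }|f|,|g|\le1,\qquad e^{itf}\ll|t|f^*\ \text{ if }f,t\text{ are real}.\tag{3}$$

For complex variables, $\mathrm{Cov}(f,g)$ means $\mathbb E(fg)-\mathbb Ef\,\mathbb Eg$.

**Lemma 4 (Newman (1980, 1984))** *Let the sequence be associated, and let $f\ll f^*$ and $g\ll g^*$, all four being square integrable. Then $|\mathrm{Cov}(f,g)|\le4\,\mathrm{Cov}(f^*,g^*)$.*

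**Proof:** If $f$ and $g$ are real, then $f^*\pm f$ and $g^*\pm g$ are nondecreasing, so

$$0\le\mathrm{Cov}(f^*+f,\,g^*\pm g)+\mathrm{Cov}(f^*-f,\,g^*\mp g)=2\,\mathrm{Cov}(f^*,g^*)\pm2\,\mathrm{Cov}(f,g).$$

In general, apply this to the four pairs of real and imaginary parts. ■

The next bound is of the type found by Bagai and Prakasa Rao (1991). Deriving it by Lipschitz approximation is standard; see, for instance, Bulinski et al. (2012). Here Lemma 3 already supplies the approximation.

**Lemma 5** *Assume $(A_1)$ and $(A_6')$. There is a summable sequence $\{\gamma_d\}_{d\ge0}$ such that $|\mathrm{Cov}(I_j(\mathbf x),I_k(\mathbf y))|\le\gamma_{|j-k|}$ for all $j,k,\mathbf x,\mathbf y$.*

**Proof:** Let $T_j=X_{j+1}+\dots+X_{j+p}$, and let $\mathbf K$ be the uniform distribution function on $[0,1]^p$. As $\mathbf K$ is 1-Lipschitz for $\|\cdot\|$, we have $\mathbf K((\mathbf x-\mathbf X_{j,p})/h)\ll T_j/h$. Replace the two indicators by these smoothed versions, one at a time. Since the other argument of the covariance lies in $[0,1]$, Lemma 3 shows that each replacement changes it by at most $Mph/2$. By Lemma 4,

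$$|\mathrm{Cov}(I_j(\mathbf x),I_k(\mathbf y))|\le Mph+4h^{-2}\,\mathrm{Cov}(T_j,T_k).$$

Take $h=\mathrm{Cov}^{1/3}(T_j,T_k)$, or let $h\to0$ if this vanishes. The bound becomes $\gamma_{|j-k|}$, where

$$\gamma_d=(Mp+4)\,\mathrm{Cov}^{1/3}(T_0,T_d)\le(Mp+4)\sum_{a,b=1}^p\mathrm{Cov}^{1/3}(X_a,X_{d+b}).$$

This is summable by stationarity and $(A_6')$. ■

## 4. Convergence of the Finite Dimensional Distributions

We can now prove the main result. The limiting covariance is

$$\Gamma(\mathbf x,\mathbf y)=\mathbf F_p(\mathbf x\wedge\mathbf y)-\mathbf F_p(\mathbf x)\mathbf F_p(\mathbf y)+\sum_{j=2}^\infty\Big(\mathbf F_{p,j}(\mathbf x,\mathbf y)+\mathbf F_{p,j}(\mathbf y,\mathbf x)-2\mathbf F_p(\mathbf x)\mathbf F_p(\mathbf y)\Big),$$

where the series converges absolutely by Lemma 5.

**Theorem 6** *Assume $(A_1)$, $(A_4')$, $(A_5)$ and $(A_6')$. For any $s\in\mathbb N$ and $\mathbf x_1,\dots,\mathbf x_s\in\mathbb R^p$, the law of $(\widetilde\alpha_n(\mathbf x_1),\dots,\widetilde\alpha_n(\mathbf x_s))$ converges weakly to the centered, possibly degenerate, Gaussian law with covariance matrix $(\Gamma(\mathbf x_q,\mathbf x_l))_{q,l\le s}$.*

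**Remark 7** *The covariance $\varsigma^2(\mathbf x,\mathbf y)$ printed in [AO] has $2\mathbf F_{p,j}(\mathbf x,\mathbf y)$ in place of $\mathbf F_{p,j}(\mathbf x,\mathbf y)+\mathbf F_{p,j}(\mathbf y,\mathbf x)$, and is said there to be symmetric. When it is, it equals $\Gamma$. Symmetry can fail: for independent variables with distribution function $\Phi$, $p=2$, $\mathbf x=(a,b)$ and $\mathbf y=(b,a)$, one finds $\varsigma^2(\mathbf x,\mathbf y)-\varsigma^2(\mathbf y,\mathbf x)=2\Phi(a)\Phi(b)(\Phi(a)-\Phi(b))$. In all cases $\Gamma$ is the symmetric part of $\varsigma^2$. The two have the same quadratic form, so our limiting characteristic function is exactly the one obtained in [AO].*

**Proof: (of Theorem 6)** Fix real $c_1,\dots,c_s$ with $\sum_q|c_q|=1$, and set

$$Z_j=\sum_{q=1}^sc_q\big(I_j(\mathbf x_q)-\mathbf F_p(\mathbf x_q)\big),\qquad Z_j^*=-\sum_{q=1}^s|c_q|\,I_j(\mathbf x_q).$$

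The $Z_j$ are centered and bounded by 1, and $Z_j\ll Z_j^*$ because the indicators are nonincreasing functions of the sample. By Lemma 5, both $|\mathrm{Cov}(Z_j,Z_k)|$ and $|\mathrm{Cov}(Z_j^*,Z_k^*)|$ are at most $\gamma_{|j-k|}$.

Let $r=\lceil N^{1/5}\rceil$. With $j,k$ ranging over $\{1,\dots,N\}$, define

$$W=\frac1{\sqrt N}\sum_jZ_j,\qquad W^*=\frac1{\sqrt N}\sum_jZ_j^*,\qquad D_j=\frac1{\sqrt N}\sum_{k:\,|k-j|\le r}Z_k,\qquad Q=\frac1N\sum_{j,k:\,|k-j|\le r}Z_jZ_k.$$

By stationarity and dominated convergence,

$$\mathbb EQ=\mathbb EZ_1^2+2\sum_{d=1}^r\Big(1-\frac dN\Big)\mathbb E(Z_1Z_{1+d})\longrightarrow\sigma^2:=\sum_{q,l=1}^sc_qc_l\,\Gamma(\mathbf x_q,\mathbf x_l).\tag{4}$$

By (2) and the theorems of Slutsky, Cramér–Wold and Lévy, it suffices to prove that $\varphi_n(t):=\mathbb Ee^{itW}\to e^{-\sigma^2t^2/2}$ for all $t$. This also shows that $\sigma^2\ge0$. All estimates below are uniform for $t$ in bounded sets.

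Since $|D_j|\le(2r+1)/\sqrt N$, Taylor's formula for $e^{-itD_j}$ gives

$$e^{itW}=itD_je^{itW}+e^{it(W-D_j)}+O(r^2/N),$$

with a nonrandom constant independent of $j$. Multiply by $Z_j/\sqrt N$, sum over $j$ and take expectations:

$$\mathbb E(We^{itW})=it\,\mathbb E(Q)\,\varphi_n(t)+it\,\mathrm{Cov}(Q,e^{itW})+\frac1{\sqrt N}\sum_j\mathrm{Cov}\big(Z_j,e^{it(W-D_j)}\big)+O\Big(\frac{r^2}{\sqrt N}\Big).\tag{5}$$

The remainder tends to zero, and Lemma 4 controls both covariance terms. Each $Z_j$ occurs at most $2(2r+1)$ times as a factor in the sum defining $Q$, so (3) gives $Q\ll2(2r+1)W^*/\sqrt N$. Also $e^{itW}\ll|t|W^*$ and $\mathrm{Var}(W^*)\le2\sum_d\gamma_d$. Hence

$$|\mathrm{Cov}(Q,e^{itW})|\le\frac{8|t|(2r+1)}{\sqrt N}\,\mathrm{Var}(W^*)\longrightarrow0.$$

Likewise $e^{it(W-D_j)}\ll|t|N^{-1/2}\sum_{k:\,|k-j|>r}Z_k^*$, so

$$\frac1{\sqrt N}\sum_j\big|\mathrm{Cov}\big(Z_j,e^{it(W-D_j)}\big)\big|\le8|t|\sum_{d>r}\gamma_d\longrightarrow0.$$

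As $\varphi_n'(t)=i\,\mathbb E(We^{itW})$, relations (4) and (5) yield

$$\varphi_n'(t)=-\sigma^2t\,\varphi_n(t)+o(1).$$

Thus the derivative of $e^{\sigma^2t^2/2}\varphi_n(t)$ tends to zero uniformly on bounded sets. This function equals 1 at $t=0$, so it tends to 1 for every $t$. ■

## 5. Larger Bandwidths

We close with an extension that the proof gives at little cost. Assumption $(A_5)$ excludes the usual bandwidths of order $n^{-1/3}$, but it was used only in (2), and the rest of the argument also works with the kernel left in place.

**Theorem 8** *Assume $(A_1)$ and $(A_6')$, let $\mathbf U$ be any distribution function on $\mathbb R^p$, and let $h_n\to0$.*

*(i) The conclusion of Theorem 6 holds for $\alpha_n=\sqrt N(\widehat F_{n,p}-\mathbb E\widehat F_{n,p})$.*

*(ii) It holds for $\widetilde\alpha_n$ if, in addition, $\mathbf F_p$ has bounded continuous second order partial derivatives, $\mathbf U$ has mean zero and finite second moments, and $nh_n^4\to0$.*

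**Proof:** In the definitions of $Z_j$ and $Z_j^*$, replace $I_j(\mathbf x)$ by $J_j(\mathbf x)=\mathbf U((\mathbf x-\mathbf X_{j,p})/h_n)$, and $\mathbf F_p(\mathbf x)$ by $\mathbb EJ_j(\mathbf x)$. Then $W=\sum_qc_q\alpha_n(\mathbf x_q)$. For each $n$, the new variables are stationary in $j$, nonincreasing in the sample, and take values in $[0,1]$. By (1), their covariances are averages of covariances of indicators, so they obey the same bounds $\gamma_{|j-k|}$. Moreover, as in Lemma 3,

$$\mathbb E|J_j(\mathbf x)-I_j(\mathbf x)|\le\int\min(1,Mh_n\|\mathbf z\|)\,d\mathbf U(\mathbf z)\longrightarrow0.$$

Hence each $\mathbb E(Z_1Z_{1+d})$ converges to its former value, and (4) still holds by dominated convergence. The analysis of $\varphi_n$ is unchanged, which proves (i).

Under the conditions of (ii), identity (1) and Taylor's formula give

$$\widetilde\alpha_n(\mathbf x)-\alpha_n(\mathbf x)=\sqrt N\int\big(\mathbf F_p(\mathbf x-h_n\mathbf z)-\mathbf F_p(\mathbf x)\big)\,d\mathbf U(\mathbf z)=O(\sqrt n\,h_n^2)\longrightarrow0.\qquad\blacksquare$$

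## Bibliography

[AO] Azevedo, C. and Oliveira, P. E. Simulation results of finite dimensional distributions of the empirical process. Manuscript.

Azevedo, C. and Oliveira, P. E. (2000). Kernel-type estimation of bivariate distribution function for associated random variables. In *New Trends in Probability and Statistics*, 17–25.

Azevedo, C. and Oliveira, P. E. (2011). On the kernel estimation of a multivariate distribution function under positive dependence. *Chilean J. Statist.*, **2**.

Bagai, I. and Prakasa Rao, B. L. S. (1991). Estimation of the survival function for stationary associated processes. *Statist. Probab. Lett.*, **12**, 385–391.

Bolthausen, E. (1982). On the central limit theorem for stationary mixing random fields. *Ann. Probab.*, **10**, 1047–1050.

Bulinski, A., Spodarev, E. and Timmermann, F. (2012). Central limit theorems for the excursion set volumes of weakly dependent random fields. *Bernoulli*, **18**. arXiv:1005.0483.

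Burton, R., Dabrowski, A. R. and Dehling, H. (1986). An invariance principle for weakly associated random vectors. *Stochastic Process. Appl.*, **23**, 301–306.

Esary, J., Proschan, F. and Walkup, D. (1967). Association of random variables, with applications. *Ann. Math. Statist.*, **38**, 1466–1474.

Fang, Z. and Li, J. (2026). Newman's invariance principle for demimartingales. arXiv:2612.19900.

Goldstein, L. and Wiroonsri, N. (2018). Stein's method for positively associated random variables with applications to the Ising and voter models, bond percolation, and contact process. *Ann. Inst. H. Poincaré Probab. Statist.*, **54**. arXiv:1603.05322.

Henriques, C. and Oliveira, P. E. (2003). Estimation of a two-dimensional distribution function under association. *J. Statist. Plann. Inference*, **113**, 137–150.

Newman, C. M. (1980). Normal fluctuations and the FKG inequalities. *Comm. Math. Phys.*, **74**, 119–128.

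Newman, C. M. (1984). Asymptotic independence and limit theorems for positively and negatively dependent random variables. In *Inequalities in Statistics and Probability*, IMS Lecture Notes Monogr. Ser., **5**, 127–140.

Poinas, A., Delyon, B. and Lavancier, F. (2019). Mixing properties and central limit theorem for associated point processes. *Bernoulli*, **25**. arXiv:1705.02276.

Roussas, G. (1995). Asymptotic normality of a smooth estimate of a random field distribution function under association. *Statist. Probab. Lett.*, **24**, 77–90.

Stein, C. (1972). A bound for the error in the normal approximation to the distribution of a sum of dependent random variables. *Proc. Sixth Berkeley Symp. Math. Statist. Probab.*, **2**, 583–602.

Tikhomirov, A. N. (1980). On the convergence rate in the central limit theorem for weakly dependent random variables. *Theory Probab. Appl.*, **25**, 790–809.

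Yukich, J. E. (1992). Weak convergence of smoothed empirical processes. *Scand. J. Statist.*, **19**, 271–279.
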